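# How Many Moments Determine An Expected Gaussian Order Statistic?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ random variables have the same joint moments, up to degree $D$, as a Gaussian vector with arbitrary means, arbitrary correlations and variances at most one. We ask how large $D$ must be for the tight upper and lower bounds on the expected $k$th order statistic to lie within $\epsilon$ of each other, for every such Gaussian vector. For all large $n$, every rank $k$ and $(\log n)^{-1/10}\le\epsilon\le1$, we show that the answer is $(\log n)^{3/2}/\epsilon$, up to powers of $\log\log n$. Sufficiency for the highest order statistic rests on a multiscale soft maximum whose distribution is nearly fixed by the moments. An entropy argument reduces every other rank to a small collection of maxima and minima. Necessity follows from a distribution built on a lattice.

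## 1 Introduction

Write $x_{1:n}\le\dots\le x_{n:n}$ for the sorted coordinates of a random vector $\boldsymbol x=(x_1,\dots,x_n)$, $n\ge2$. Moment bounds on $E[x_{k:n}]$ require no distributional model, but even the tight ones can be far from the value under a model. For $n$ independent standard normal variables the expected maximum is about $\sqrt{2\log n}$, while their means and covariances allow a value of order $\sqrt n$. In this paper, we determine how much moment information closes this gap when the model is Gaussian.

Let $\boldsymbol g\sim N(\boldsymbol\mu,\boldsymbol Q)$, where $\boldsymbol Q$ may be singular. Throughout, the scale is chosen so that $Q_{jj}\le1$ for all $j$. We write $\boldsymbol x\sim_D\boldsymbol g$ if $E[p(\boldsymbol x)]=E[p(\boldsymbol g)]$ for every polynomial $p$ of total degree at most $D$.

**Definition 1** *The tight bounds of degree $D$, and the largest gap between them, are:*
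$$Z^+_{k:n}=\sup_{\boldsymbol x\sim_D\boldsymbol g}E[x_{k:n}],\qquad Z^-_{k:n}=\inf_{\boldsymbol x\sim_D\boldsymbol g}E[x_{k:n}],\qquad W_{k:n}(D)=\sup_{\boldsymbol\mu,\boldsymbol Q}\left(Z^+_{k:n}-Z^-_{k:n}\right).$$

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

### Some Known Bounds

Arnold and Groeneveld [2] bounded every expected order statistic in terms of means and variances. Bertsimas, Natarajan and Teo [5] found the tight mean-variance bound for the maximum. They also showed that with covariances added, which is the case $D=2$ above, the tight bound is the value of a semidefinite program. Papadatos [20] found the tight mean-variance bound for the range. In the option-pricing example of [5], the covariances improve the bound only slightly, which raises the question of when further moments begin to matter. Bertsimas and Popescu [6] and Lasserre [16] give general optimization frameworks for bounds with higher moments.

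The closest quantitative results concern sandwiching polynomials. The event $\{x_{k:n}>t\}$ is a function of $n$ halfspaces. Improving on [11], Klivans, Stavropoulos and Vasilyan [14] showed that $\tilde O(n^5)$ Gaussian moments determine the probability of such an event to constant accuracy, and that $\tilde O(n^3)$ suffice for an intersection. The recent preprint [17] shows that $\tilde O(d^2/\epsilon^2)$ Gaussian moments determine within $\epsilon$ the probability that a polynomial of degree $d$ is positive. This suggests a polylogarithmic bound for order statistics, through a polynomial approximation to the number of coordinates above $t$. That approximation uses a degree at least of order $\log n$, so this route does not go below $(\log n)^2$ moments. Pseudorandom distributions for intersections and thresholds of halfspaces are studied in [19] and [22].

Some assumption on the model is needed. By Paturi's theorem [21] and linear programming duality, two distributions on $\{0,1\}^n$ can share all moments up to degree $cn$ and have expected medians that differ by a constant.

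### Contributions

(a) In Section 2, we show that $W_{n:n}(D)$ equals $(\log n)^{3/2}/D$, up to powers of $\log\log n$, for large $n$ and $C\log n\le D\le(\log n)^3$.

(b) In Section 3, we treat every rank. For $D\ge C\log n$, we prove:
$$W_{k:n}(D)\le C\left(\frac{(\log n)^{3/2}(\log D)^7}{D}+D^{-1/15}\right),$$
together with a corresponding bound on the distribution function of $x_{k:n}$. The lower bound in (a) also extends to every rank.

(c) In Section 4, we deduce that $(\log n)^{3/2}/\epsilon$ moments are necessary and sufficient for $W_{k:n}\le\epsilon$, up to powers of $\log\log n$, when $n$ is large and $(\log n)^{-1/10}\le\epsilon\le1$.

Informally, the exponent arises as follows. As seen through $n$ linear functions, $D$ moments fix a distribution up to noise of variance about $(\log n)/D$. Such noise has only a second order effect on a Gaussian maximum, at most its variance times $\sqrt{\log n}$.

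## 2 Bounds On Expected Highest Order Statistic

**Theorem 1** *If $D\ge C\log n$ and $\boldsymbol x\sim_D\boldsymbol g$, then:*
$$\big|E[x_{n:n}]-E[g_{n:n}]\big|\le C\left(\frac{(\log n)^{3/2}(\log D)^7}{D}+\frac{(\log D)^5}{\sqrt D}\right).$$

We first fix notation. Write $\boldsymbol Q=VV'$, where $V$ has full column rank $m\ge1$ and rows $v_j$ of Euclidean length $|v_j|\le1$. The case $\boldsymbol Q=0$ is trivial. The first two moments force $\boldsymbol x-\boldsymbol\mu$ into the range of $V$. Hence we may regard the coordinates as functions:
$$x_j(\xi)=\mu_j+\langle v_j,\xi\rangle,\qquad \xi\in\mathbb R^m .$$
The vector $\boldsymbol g$ corresponds to the standard Gaussian measure $\gamma$. The vector $\boldsymbol x$ corresponds to a measure $\nu$ with the same moments as $\gamma$ up to degree $D$.

Let $\mathcal P_d$ be the polynomials of degree at most $d$, and let $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_4$ be the usual norms with respect to $\gamma$. We use four standard facts. For the first three see [3], and for the fourth see [7].

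- **(F1)** If $u$ is $b$-Lipschitz with $\int u\,d\gamma=0$, then $\int e^{su}d\gamma\le e^{s^2b^2/2}$ for all real $s$.
- **(F2)** If $a\in\mathcal P_d$, then $\|a\|_4\le3^{d/2}\|a\|_2$, and consequently $\|a\|_2\le3^d\|a\|_1$.
- **(F3)** If $f$ is Lipschitz, then $\int f^2\log(f^2/\|f\|_2^2)\,d\gamma\le2\int|\nabla f|^2d\gamma$.
- **(F4)** If $\psi$ is Lipschitz, then $\int\exp\big(\inf_{y'}[\psi(y')+\frac12|y-y'|^2]\big)d\gamma(y)\le\exp\big(\int\psi\, d\gamma\big)$.

The upper bounds use the parameters:
$$L=\lceil\log_2(11D)\rceil,\quad \beta=\frac{\sqrt D}{100L(3L+8)},\quad \beta_0=\frac{\beta}{4L+1},\quad \omega=\sqrt{2\log(2n)},\quad \tau=\frac{4\omega\sqrt L}{\beta_0}.$$
Up to absolute constants:
$$\beta_0\asymp\frac{\sqrt D}{(\log D)^3},\qquad \tau^2\omega\asymp\frac{(\log n)^{3/2}(\log D)^7}{D}.\tag{1}$$
In all the propositions we assume $D\ge C\log n$. In particular, $D$ exceeds any absolute constant we need, and $\beta\ge1$.

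### 2.1 A Weighted Approximation Operator

For a function $u$, put $\|f\|_u^2=\int f^2e^u\,d\gamma$. We need one polynomial approximation operator that is bounded in all such norms with $u$ Lipschitz. The construction uses the wave equation, as in Cheeger, Gromov and Taylor [8] (see [18] for the Gaussian setting), with a product kernel of the type introduced by Ingham [13].

**Proposition 1** *Let $r\ge0$ and $r+8L\beta\le\sqrt D$. There is a self-adjoint contraction $\mathcal T$ of $L^2(\gamma)$ that fixes every element of $\mathcal P_{r^2}$, has range in $\mathcal P_{(r+8L\beta)^2}$, and satisfies:*
$$\|\mathcal Tf\|_u^2\le C_1D\,\|f\|_u^2$$
*for all $f\in L^2(\gamma)$ and all $\beta$-Lipschitz $u$. Here $C_1\ge1$ is an absolute constant.*

**Proof.** Let $\mathcal N$ be the Ornstein-Uhlenbeck operator, which multiplies Hermite polynomials of degree $j$ by $j$. The function:
$$K(s)=\prod_{j=1}^L\left(\frac{\sin(2^{-j}s)}{2^{-j}s}\right)^{4\cdot2^j}$$
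is the characteristic function of a sum $Z$ of independent uniform variables, with $|Z|\le4L$. Put $r'=r+4L\beta$ and:
$$\phi(\lambda)=P(|\lambda+\beta Z|\le r')=\int_{\mathbb R}\frac{\sin(r's)}{\pi s}K(\beta s)\cos(\lambda s)\,ds.\tag{2}$$
Then $0\le\phi\le1$, with $\phi=1$ on $[0,r]$ and $\phi=0$ on $[r+8L\beta,\infty)$. We take $\mathcal T=\phi(\sqrt{\mathcal N})$. Only the weighted bound needs proof.

Let $R=11D$, and suppose first that $|u|\le R$. For a polynomial $f$, let $w(s)$ solve $\ddot w=-\mathcal Nw$ with $w(0)=0$ and $\dot w(0)=f$. Then $\dot w=\cos(s\sqrt{\mathcal N})f$. Gaussian integration by parts shows that the energy $\mathcal E=\int(\dot w^2+|\nabla w|^2)e^u d\gamma$ satisfies:
$$|\dot{\mathcal E}|=\left|2\int\dot w\,\langle\nabla w,\nabla u\rangle e^u d\gamma\right|\le\beta\mathcal E .$$
By density, $\cos(s\sqrt{\mathcal N})$ has norm at most $e^{\beta|s|/2}$ for $\|\cdot\|_u$. Its norm is also at most $e^R$, since it is a contraction of $L^2(\gamma)$.

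For $2^{j+1}\le|s|<2^{j+2}$ with $1\le j\le L$, the $j$th factor gives $K(s)\le2^{-|s|}$. For $|s|\ge2^{L+2}$, the first and last factors give $K(s)\le(2/|s|)^8e^{-R}$. Thus $\int K(s)\min(e^{|s|/2},e^R)\,ds\le C$, and Eq. (2) yields:
$$\|\mathcal Tf\|_u\le C\sqrt D\,\|f\|_u\qquad\text{if }|u|\le R.\tag{3}$$

For general $u$, subtract a constant so that $\int u\,d\gamma=0$. Let $\bar u$ be its truncation to $[-R,R]$, and let $B=\{|u|>R\}$. For $a\in\mathcal P_D$, (F1) and (F2) give:
$$\int_Ba^2e^{|u|}d\gamma\le3^D\|a\|_2^2\left(2e^{-4R+18\beta^2}\right)^{1/2}\le e^{-R}\|a\|_2^2.\tag{4}$$
Hence $\|a\|_u^2\le2\|a\|_{\bar u}^2\le2e^R\|a\|_2^2$.

Split $f=f_1+f_2$ with $f_2=f1_B$. By Eq. (3) for $\bar u$, we have $\|\mathcal Tf_1\|_u\le C\sqrt D\|f\|_u$. By Cauchy-Schwarz and Eq. (4):
$$\|\mathcal Tf_2\|_2^2=\int_Bf\,\mathcal T^2f_2\,d\gamma\le\|f\|_u\,e^{-R/2}\|\mathcal Tf_2\|_2 .$$
Therefore $\|\mathcal Tf_2\|_u\le\sqrt2\|f\|_u$. ■

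### 2.2 Functions Controlled By The Moments

Put $v_0=0$ and define:
$$\Omega=\left\{\xi:\ |\langle v_i-v_j,\xi\rangle|\le3\sqrt D\,|v_i-v_j|\ \text{ for all }0\le i,j\le n\right\},$$
$$\|w\|_*=\max\left(|w|,\ \sup_{\xi\in\Omega}\frac{|\langle w,\xi\rangle|}{3\sqrt D}\right).$$
This is a norm, and $\|v_i-v_j\|_*=|v_i-v_j|$. Markov's inequality with the moment of order $2\lfloor D/2\rfloor$ gives:
$$\nu(\Omega^c)\le(n+1)^2\,9^{-\lfloor D/2\rfloor}\le D^{-4}.\tag{5}$$

**Definition 2** *The class $\mathcal C_0$ consists of the affine functions whose gradient $w$ satisfies $\|w\|_*\le\beta$. The class $\mathcal C_{h+1}$ consists of the finite-valued functions:*
$$\pm\log\int e^{u_y}\,d\alpha(y),$$
*where $\alpha$ is a $\sigma$-finite measure and $(u_y)$ is a jointly measurable family in $\mathcal C_h$.*

These classes increase with $h$. They consist of $\beta$-Lipschitz functions, and are closed under negation and the addition of constants. Moreover:
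$$u,u'\in\mathcal C_h\quad\Longrightarrow\quad\tfrac12(u+u')\in\mathcal C_{h+2},\tag{6}$$
because $e^{(u+u')/2}=\frac2\pi\int_{\mathbb R}(e^{-u-s}+e^{-u'+s})^{-1}ds$.

**Proposition 2** *There is $\Delta\le C(\log D)^2$ such that for every $u\in\mathcal C_{3L+7}$ and every real $t$:*
$$\nu(u>t+\Delta)\le\gamma(u>t)+D^{-3}.$$

**Proof.** Put $r_h=\sqrt{D/20}-8L\beta h$, which is positive for $h\le3L+8$. Let $\mathcal T_h$ be the operator of Proposition 1 with $r=r_{h+1}$. We show by induction on $h\le3L+7$ that:
$$\int_\Omega a^2e^u\,d\nu\le A_h\|a\|_u^2\qquad\text{for }u\in\mathcal C_h,\ a\in\mathcal P_{r_h^2},\tag{7}$$
where $A_h=16(C_1D)^h$.

For $h=0$, we may assume that $u$ is linear. Let $p$ be the sum of the terms of degree less than $D/4$ in the power series of $e^{u/2}$. Then:
$$|p-e^{u/2}|\le e^{-D/4+2|u|}.$$
On $\Omega$ we have $|u|\le0.03D$, so $e^{u/2}\le2p$ there. Since $(ap)^2\in\mathcal P_D$, the left side of Eq. (7) is at most $4\|ap\|_2^2$. Hölder's inequality gives:
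$$\|ae^{2|u|}\|_2\le\|a\|_4\|e^{2|u|}\|_4,\qquad \|a\|_2^2\le\|a\|_u\|a\|_4\|e^{-u/2}\|_4 .$$
With (F1) and (F2), these imply $\|ae^{2|u|}\|_2\le2\cdot3^{D/20}e^{9\beta^2}\|a\|_u\le e^{D/4}\|a\|_u$. Thus $\|ap\|_2\le2\|a\|_u$, which settles $h=0$.

For the induction step, let $U=\log\int e^{u_y}d\alpha$ with $u_y\in\mathcal C_h$, and let $a\in\mathcal P_{r_{h+1}^2}$. For $u=U$, integrate Eq. (7) over $y$. For $u=-U$, put $a_y=\mathcal T_h(ae^{u_y-U})$. The operator $\mathcal T_h$ has a polynomial kernel, so Fubini's theorem gives $\int a_y\,d\alpha=\mathcal T_ha=a$. By Cauchy-Schwarz, at every point:
$$a^2e^{-U}\le\int a_y^2e^{-u_y}d\alpha .$$
Applying Eq. (7) to $-u_y$, and then Proposition 1, we obtain:
$$\int_\Omega a^2e^{-U}d\nu\le A_hC_1D\iint a^2e^{u_y-2U}d\gamma\,d\alpha=A_{h+1}\|a\|_{-U}^2 .$$
This proves Eq. (7).

Finally, take $h=3L+7$, $a=\mathcal T_h1_{\{u\le t\}}$ and $B=\Omega\cap\{u>t+\Delta\}$. Since $1-a=\mathcal T_h1_{\{u>t\}}$, moment matching gives $\int(1-a)^2d\nu\le\gamma(u>t)$. Eq. (7) and Proposition 1 give $\int_Ba^2d\nu\le A_{h+1}e^{-\Delta}$. Choose $\Delta=\log(D^8A_{h+1})$. The triangle inequality in $L^2(\nu)$ yields:
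$$\nu(B)^{1/2}\le\gamma(u>t)^{1/2}+D^{-4}.$$
Squaring and using Eq. (5) completes the proof. ■

The next observation converts such estimates into bounds on expected values.

**Proposition 3** *Let $\eta\ge0$. Suppose that $|f(\xi)-f(0)|\le3\|V\xi\|_\infty$ for all $\xi$, and that $\nu(f>t+\eta)\le\gamma(f>t)+CD^{-3}$ for all $t$. Then $\int f\,d\nu\le\int f\,d\gamma+\eta+C/D$.*

**Proof.** The moments of order $2\lceil\log n\rceil$ show that $\|V\xi\|_\infty^2$ has mean at most $C\log n$ under both measures. Truncating $f$ at $f(0)\pm D^2$ therefore changes each integral by at most $C/D$. Now integrate the tail inequality over this interval of length $2D^2$. ■

### 2.3 A Multiscale Soft Maximum

Proposition 2 applies to the usual soft maximum $\beta^{-1}\log\sum_je^{\beta x_j}$. However, this can exceed the maximum by $(\log n)/\beta$, which would lead to $(\log n)^2$ moments. We do better by noting that variables with nearby vectors $v_j$ have differences of small variance, and so can be compared at a lower temperature.

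The resulting recursion resembles the Parisi recursion for spin glasses [12], and its Gaussian tilts are those of stochastic localization [10]. The use of (F4) is a variant of Vitale's inequality for the Wills functional [24].

**Proposition 4** *Let $f=\max_{j\in A}x_j$ for a nonempty set $A$. There are functions $f^-\le f\le f^+$ such that:*

*(a) $\beta_0f^\pm/4\in\mathcal C_{3L+5}$ and $|f^\pm(\xi)-f^\pm(0)|\le3\|V\xi\|_\infty$;*

*(b) $\int(f^+-f^-)\,d\gamma\le\tau^2\omega+6/\beta_0$;*

*(c) $\gamma\left(f^+-f^->2\tau^2\omega+4\tau s+6/\beta_0\right)\le6e^{-s^2/2}$ for all $s\ge0$.*

*The same holds for $f=\min_{j\in A}x_j$.*

**Proof.** Changing the sign of $\boldsymbol x$ leaves $\Omega$ and the classes $\mathcal C_h$ unchanged, so it is enough to treat the maximum.

*Step 1: The recursion.* Put $\beta_\ell=2^\ell\beta_0$, $\delta=2\omega/\beta_0$ and $\lambda_\ell=\delta\beta_\ell$. Call a nonempty set $S\subseteq A$ *of level $\ell$* if $|v_i-v_j|\le2^{1-\ell}$ for all $i,j\in S$. The set $A$ is of level $0$. For $S$ of level $\ell$ and $y\in\mathbb R^m$, define:
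$$e_j(y)=\lambda_\ell\langle v_j,y\rangle-\tfrac12\lambda_\ell^2|v_j|^2,$$
$$S_y=\left\{j\in S:\ \langle v_j-v_i,\,y-\lambda_\ell v_j\rangle\ge-\omega|v_j-v_i|\ \text{ for all }i\in S\right\}.$$
If $i,j\in S_y$, adding their two inequalities gives $\lambda_\ell|v_i-v_j|\le2\omega$. So $S_y$ is empty or of level $\ell+1$. Under the measure $e^{e_j}\gamma$, the vector $y-\lambda_\ell v_j$ is standard Gaussian. A union bound gives, for $j\in S$:
$$\int_{\{y:\,j\in S_y\}}e^{e_j(y)}d\gamma(y)\ge1-ne^{-\omega^2/2}=\tfrac12.\tag{8}$$

For $z\in\mathbb R^n$, define downwards from level $L$:
$$F_{L,S}(z)=\frac1{\beta_L}\log\sum_{j\in S}e^{\beta_Lz_j},$$
$$F_{\ell,S}(z)=\frac1{\beta_\ell}\log\left(2\int_{\{S_y\ne\emptyset\}}\exp\Big[\beta_\ell F_{\ell+1,S_y}\big(z+e(y)/\beta_\ell\big)\Big]d\gamma(y)\right).$$
Each $F_{\ell,S}$ is nondecreasing and depends only on the coordinates in $S$. Adding a constant to all coordinates adds that constant to its value. Step 2 shows that it is finite, so it is $1$-Lipschitz for $\|\cdot\|_\infty$.

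*Step 2: Pointwise bounds.* Let $\zeta\sim\gamma$ and $M_i(z)=E\max_{j\in A}\big(z_j+\delta\sqrt i\,\langle v_j,\zeta\rangle\big)$. We claim that:
$$\max_{j\in S}z_j\le F_{\ell,S}(z)\le M_{L-\ell}(z)+\frac{\log n}{\beta_L}+\sum_{i=\ell}^{L-1}\frac{\log2}{\beta_i}.\tag{9}$$
This is clear for $\ell=L$. The lower bound passes from $\ell+1$ to $\ell$ by Eq. (8).

For the upper bound, note that $e_j(y)\le\lambda_\ell\langle v_j,y'\rangle+\frac12|y-y'|^2$ for all $j$ and $y'$. With $\psi(y')=\beta_\ell M_{L-\ell-1}(z+\delta Vy')$, it follows that:
$$\beta_\ell M_{L-\ell-1}\big(z+e(y)/\beta_\ell\big)\le\inf_{y'}\left[\psi(y')+\tfrac12|y-y'|^2\right].$$
Since $\int\psi\,d\gamma=\beta_\ell M_{L-\ell}(z)$, fact (F4) completes the induction. In particular, $F=F_{0,A}$ satisfies:
$$\max_{j\in A}z_j\le F(z)\le E\max_{j\in A}\left(z_j+\tfrac\tau2\langle v_j,\zeta\rangle\right)+\frac3{\beta_0}.\tag{10}$$

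*Step 3: Membership in the classes.* Fix $b\in[0,1]$. Let $S$ be of level $\ell$, and let $w$ satisfy $\|b\beta_\ell v_j-w\|_*\le(4\ell+1)\beta_0$ for all $j\in S$. We claim that for every $z$:
$$u(\xi)=\beta_\ell F_{\ell,S}(z+bV\xi)-\langle w,\xi\rangle\quad\text{belongs to }\mathcal C_{3(L-\ell)+1}.$$
For $\ell=L$ this holds because $(4L+1)\beta_0=\beta$. For $\ell<L$, fix $i\in S$ and put $w_0=b\beta_\ell v_i-w$. Then:
$$u=\log\left(2\int_{\{S_y\neq\emptyset\}}\exp\left[\tfrac12\big(\langle w_0,\xi\rangle+u_y\big)\right]d\gamma(y)\right),$$
where:
$$u_y(\xi)=\beta_{\ell+1}F_{\ell+1,S_y}\big(z+e(y)/\beta_\ell+bV\xi\big)-\langle2w+w_0,\xi\rangle .$$
For $j\in S_y$, we have:
$$\|b\beta_{\ell+1}v_j-2w-w_0\|_*=\|w_0+2b\beta_\ell(v_j-v_i)\|_*\le(4\ell+5)\beta_0 .$$
So the induction hypothesis applies to $u_y$. The average raises the class index by two, by Eq. (6), and the integral raises it by one. This proves the claim. Taking $\ell=0$ and $w=0$ shows that $\beta_0F(z+bV\xi)\in\mathcal C_{3L+1}$.

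*Step 4: The two approximations.* Define:
$$f^+=F(\boldsymbol x),\qquad f^-=2F(\boldsymbol x)-2F(\boldsymbol x/2).$$
The properties in Step 1 give $F(\boldsymbol x)\le F(\boldsymbol x/2)+f/2$, so $f^-\le f\le f^+$. Part (a) follows from the Lipschitz property, Step 3 and Eq. (6), where for $f^+$ we average twice with the zero function.

Let $Pf(\xi)=Ef(\xi+\tau\zeta)$. By convexity $Pf\ge f$, and by Eq. (10):
$$f^+-f^-\le Pf-f+6/\beta_0 .$$
We have $\int Pf\,d\gamma=\int f(\sqrt{1+\tau^2}\,\xi)\,d\gamma$ and $\int\|V\xi\|_\infty d\gamma\le\omega$. This proves (b).

If $\tau\ge1$, then $Pf-f\le\tau\omega\le\tau^2\omega$ and (c) is immediate. Otherwise let $\xi,\zeta\sim\gamma$ be independent, and put $\xi'=\sqrt{1-\tau^2}\,\xi+\tau\zeta$. By (F1) and a union bound, except with probability $3e^{-s^2/2}$ we have:
$$|f(\xi+\tau\zeta)-Pf(\xi)|\le\tau s,\qquad\|V\xi\|_\infty\le\omega+s .$$
In that case $Pf(\xi)\le f(\xi')+\tau^2\omega+2\tau s$. The pair $(\xi,\xi')$ is exchangeable, so the same estimate holds with the two points interchanged. Adding the two estimates and using $Pf(\xi')\ge f(\xi')$ proves (c). ■

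**Proof of Theorem 1.** Take $A=\{1,\dots,n\}$. Propositions 2 and 3, applied to $f^+$, give:
$$\int f\,d\nu\le\int f^+d\nu\le\int f^+d\gamma+\frac{4\Delta}{\beta_0}+\frac CD\le\int f\,d\gamma+\tau^2\omega+\frac{4\Delta+6}{\beta_0}+\frac CD .$$
The same argument for $-f^-$ gives the opposite bound. Now use Eq. (1). ■

### 2.4 A Nearly Extremal Probability Distribution

We next show that the first term in Theorem 1 has the right order. The construction starts from a Gaussian measure on a lattice, estimated by Poisson summation as in Banaszczyk [4].

**Theorem 2** *Let $n$ be sufficiently large and $\log n\le D\le(\log n)^3$. There are vectors $\boldsymbol x\sim_D\boldsymbol g$, with at most $n/2$ coordinates and variances at most one, such that:*
$$E[\max_jx_j]-E[\max_jg_j]\ge\frac cD\left(\frac{\log n}{\log\log n}\right)^{3/2}.$$

**Proof.** Let $m=\lfloor c_0\log n/\log\log n\rfloor$ for a small absolute constant $c_0$, and let $\Lambda=10\sqrt D$. Write $B_s$ for the ball of radius $s$ in $\mathbb R^m$, whose volume is at most $(Cs/\sqrt m)^m$.

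By the Minkowski-Hlawka theorem [9], there is a lattice packing of balls in $\mathbb R^m$ with density at least $2^{-m}$. So there is a lattice $\Gamma$ with minimum distance at least $\Lambda$ and covolume at most $\mathrm{vol}(B_\Lambda)$. The scaled dual lattice $\mathcal L=2\pi\Gamma^*$ has covolume $\kappa\ge(2\pi)^m/\mathrm{vol}(B_\Lambda)$. Let $\Pi$ be the measure that places mass $\kappa(2\pi)^{-m/2}e^{-|y|^2/2}$ at each $y\in\mathcal L$.

For $p\in\mathcal P_D$, Poisson summation gives:
$$\int p\,d\Pi-\int p\,d\gamma=\sum_{w\in\Gamma\setminus\{0\}}\int p(\xi)e^{i\langle w,\xi\rangle}d\gamma .$$
The projection of $e^{i\langle w,\xi\rangle}$ onto polynomials of degree at most $D$ has squared norm:
$$e^{-|w|^2}\sum_{j\le D}\frac{|w|^{2j}}{j!}\le2^De^{-|w|^2/2}.$$
By volume comparison, at most $(2j+3)^m$ points of $\Gamma$ have length less than $(j+1)\Lambda$. Using (F2) and $m\le D$, we get:
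$$\left|\int p\,d\Pi-\int p\,d\gamma\right|\le\|p\|_1(3\sqrt2)^D\sum_{j\ge1}(2j+3)^De^{-25j^2D}\le\tfrac12\|p\|_1 .$$
The Hahn-Banach theorem provides a function $h$ with $|h|\le1/2$ and $\int ph\,d\gamma=\int p\,d\gamma-\int p\,d\Pi$ for all $p\in\mathcal P_D$. Hence:
$$\nu=\tfrac12\Pi+\tfrac12(1+h)\gamma$$
is a probability measure with exactly the moments of $\gamma$ up to degree $D$.

Let $R=4\sqrt m$ and $Y=\mathcal L\cap B_R$. Since $\Pi$ has total mass at most $3/2$:
$$|Y|\le\tfrac32\kappa^{-1}(2\pi)^{m/2}e^{8m}\le(C\Lambda/\sqrt m)^m\le n/2,$$
provided $c_0$ is small. For $y\in Y$, define $x_y(\xi)=(\langle y,\xi\rangle-|y|^2/2)/R$. Each of these has variance at most one, and:
$$\max_{y\in Y}x_y(\xi)=\frac{|\xi|^2-d(\xi)^2}{2R},\qquad d(\xi)=\mathrm{dist}(\xi,Y).$$
The two measures give $|\xi|^2$ the same mean. So the expected maximum under $\nu$ exceeds that under $\gamma$ by at least:
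$$\frac1{2R}\left(\frac14\int d^2\,d\gamma-\frac12\int d^2\,d\Pi\right).\tag{11}$$

We have $\gamma(d\le s)\le|Y|\,\mathrm{vol}(B_s)\le(C\Lambda s/m)^m$. Taking $s=cm/\Lambda$ gives $\int d^2d\gamma\ge cm^2/D$. On the other hand, $d$ vanishes on $Y$ and $d(\xi)\le|\xi|$. With $q=\lfloor m/2\rfloor$:
$$\frac12\int d^2d\Pi\le R^{2-2q}\int|\xi|^{2q}d\nu\le R^{2-2q}(2m)^q=16m\,8^{-q}.$$
This is $o(m^2/D)$, since $D\le(\log n)^3$. Thus (11) is at least $cm^{3/2}/D$. ■

**Remark:** Repeating coordinates brings their number up to $n$. Also, $D^{-1/2}\le(\log n)^{3/2}/D$ when $D\le(\log n)^3$. Hence Theorems 1 and 2 together prove contribution (a).

## 3 Bounds On Expected $k$th Order Statistic

An intermediate order statistic is neither convex nor concave. Its direct expression as a maximum of minima can have exponentially many terms. We show that, under a Gaussian measure, far fewer terms suffice.

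**Theorem 3** *Let $D\ge C\log n$, $\boldsymbol x\sim_D\boldsymbol g$ and $1\le k\le n$. For a suitable absolute constant $C$, put:*
$$\eta=C\left(\frac{(\log n)^{3/2}(\log D)^7}{D}+D^{-1/15}\right).$$
*Then $|E[x_{k:n}]-E[g_{k:n}]|\le\eta$, and for every real $t$:*
$$P(g_{k:n}>t+\eta)-CD^{-3}\le P(x_{k:n}>t)\le P(g_{k:n}>t-\eta)+CD^{-3}.$$

### 3.1 Covering The Sign Patterns

Let $\theta=D^{-1/15}$ and $H=C_2(\theta^{-1}\log D)^2$, where $C_2$ is a large absolute constant. Define:
$$S(\xi)=\{j:x_j(\xi)\ge0\},\qquad\rho(\xi)=1+\#\{j:|x_j(\xi)|<2\theta\}.$$
The next proposition says that $S(\xi)$ is usually close to a member of a short list, with an error controlled by the number of coordinates near zero. Its proof bounds a mutual information from above by the logarithmic Sobolev inequality, as in [1], and from below by an inequality of Kolchinsky and Tracey [15].

**Proposition 5** *There is a family $\mathcal B$ of at most $e^{3H}$ subsets of $\{1,\dots,n\}$ such that:*
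$$\gamma\left(\min_{B\in\mathcal B}|S(\xi)\,\triangle\,B|>H\rho(\xi)\right)\le2D^{-3}.$$

**Proof.** Call $\xi$ *isolated* if:
$$\gamma\{\xi':|S(\xi)\triangle S(\xi')|\le H\rho(\xi)\}<e^{-H}.$$
It suffices to show that the isolated points have measure at most $D^{-3}$. Indeed, let $\mathcal B$ consist of the sets $S(\xi')$ at $\lceil e^{2H}\rceil$ independent Gaussian points. It fails to cover a given non-isolated point with probability at most $\exp(-e^H)\le D^{-3}$, so some realization works.

Suppose the isolated points have measure greater than $D^{-3}$. The values of $\rho$ fall into at most $D$ dyadic intervals. So for some $M$ there is a set $J$ of isolated points with $\gamma(J)\ge D^{-4}$, on which $M/2<\rho\le M$. Put:
$$\lambda=\frac{2\log D}{\theta},\qquad\chi(\xi)=\left(e^{-\lambda\,\mathrm{dist}(\xi,J)}-D^{-2}\right)^+,\qquad Z=\int\chi^2d\gamma .$$
Then $Z\ge D^{-4}/4$. Also $|\nabla\chi|\le\lambda(\chi+D^{-2})$, so $\int|\nabla\chi|^2d\gamma\le10\lambda^2Z$. Let $\tilde\gamma=\chi^2\gamma/Z$.

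Let $\Psi_j$ be the truncation of $x_j/\theta$ to $[-1,1]$. If $\chi(\xi)>0$, there is $\xi_0\in J$ with $|\xi-\xi_0|<\theta$. Consequently:
$$\#\{j:|x_j(\xi)|\le\theta\}\le M,\qquad|S(\xi)\triangle S(\xi_0)|\le M.\tag{12}$$
In particular, $\sum_j|\nabla\Psi_j|^2\le M/\theta^2$ almost everywhere on $\{\chi>0\}$.

Let $\varphi_\xi$ be the density of $N(\Psi(\xi),M I_n)$, and let $\bar\varphi=\int\varphi_\xi\,d\tilde\gamma$. Draw $\xi$ from $\tilde\gamma$ and then $w$ from $\varphi_\xi$, and put $I=E\log(\varphi_\xi(w)/\bar\varphi(w))$. Apply (F3) to $\xi\mapsto\chi(\xi)\sqrt{\varphi_\xi(w)}$, integrate over $w$ and divide by $Z$. The cross term in the gradient integrates to zero, which leaves:
$$I+\int\log\frac{\chi^2}Z\,d\tilde\gamma\le\frac2Z\int\left(|\nabla\chi|^2+\frac{\chi^2}{4M}\sum_j|\nabla\Psi_j|^2\right)d\gamma\le20\lambda^2+\frac1{2\theta^2}=:I_0 .$$
The integral on the left is a relative entropy, so $I\le I_0$.

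Next, put $s(w)=\int\sqrt{\varphi_{\xi'}(w)}\,d\tilde\gamma(\xi')$ and write:
$$-I=E\log\frac{s(w)}{\sqrt{\varphi_\xi(w)}}+E\log\frac{\bar\varphi(w)}{s(w)\sqrt{\varphi_\xi(w)}}.$$
The second ratio has mean one, so its term is nonpositive. Jensen's inequality in $w$, applied to the first term, gives:
$$-I_0\le\int\log\left(\int e^{-|\Psi(\xi)-\Psi(\xi')|^2/(8M)}d\tilde\gamma(\xi')\right)d\tilde\gamma(\xi).$$
Hence the inner integral is at least $e^{-I_0}$ for some $\xi$ with $\chi(\xi)>0$. For this $\xi$, the points $\xi'$ with $|\Psi(\xi)-\Psi(\xi')|^2\le8M(I_0+1)$ have $\tilde\gamma$-measure at least $e^{-I_0}/2$. Since $\chi\le1$, their $\gamma$-measure is at least $Ze^{-I_0}/2\ge e^{-H}$.

Every $j\in S(\xi)\triangle S(\xi')$ with $|x_j(\xi)|>\theta$ has $|\Psi_j(\xi)-\Psi_j(\xi')|\ge1$. By Eq. (12), these points $\xi'$ therefore satisfy:
$$|S(\xi_0)\triangle S(\xi')|\le(8I_0+10)M\le H\rho(\xi_0).$$
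This contradicts the fact that $\xi_0$ is isolated. ■

### 3.2 Reduction To Maxima And Minima

Given a nearby reference set, we can count the coordinates above a threshold by testing whether random subsets meet the discrepancy. This is approximate counting in the manner of Stockmeyer [23]. Each such test involves one maximum or one minimum.

**Proof of Theorem 3.** We prove that for every $t$:
$$\nu(x_{k:n}>t-\eta)\ge\gamma(x_{k:n}\ge t)-CD^{-3}.\tag{13}$$
Applying this also to $-\boldsymbol x$, with rank $n-k+1$, gives both distributional inequalities. Proposition 3, applied to $\pm x_{k:n}$, then gives the bound on expected values after enlarging the constant in $\eta$.

By shifting all the means, we may assume $t=2\theta$. Put $r=n-k+1$ and $U_s(\xi)=\{j:x_j(\xi)>s\}$. Thus $x_{k:n}>s$ exactly when $|U_s|\ge r$. For a large absolute constant $C_3$, set:
$$\eta_1=C_3\left(\tau^2\omega+\tau\sqrt H+H^3/\beta_0\right),\qquad s_0=-3\theta-\eta_1-4\Delta/\beta_0 .$$

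*Step 1: Random tests.* Consider all pairs $(B,K)$ where $B\in\mathcal B$ and $K$ is a power of two in $[1,4H(n+1)]$. There are at most $e^{4H}$ pairs. Let $\kappa=1/(100H)$ and $T=\lceil3\cdot10^4H^3\rceil$.

For each pair, draw independent sets $A_1,\dots,A_T$, each containing every index independently with probability $1-e^{-1/K}$. For a set $U$, let $\hat a$ be the fraction of the sets $A_i\setminus B$ that miss $U$. Let $\hat b$ be the fraction of the sets $A_i\cap B$ that are contained in $U$. Their means are:
$$a=e^{-|U\setminus B|/K},\qquad b=e^{-|B\setminus U|/K},\qquad\text{so that}\quad b/a=e^{(|U|-|B|)/K}.$$

Call $U$ *accurate* if $|\hat a-a|\le\kappa$ and $|\hat b-b|\le\kappa$ for every pair. By Hoeffding's inequality, a fixed $U$ is inaccurate with probability at most $4e^{4H-2\kappa^2T}\le D^{-3}$. By Fubini's theorem, we can fix the random sets so that:
$$\gamma(U_{-2\theta}\text{ is inaccurate})+\nu(U_{s_0}\text{ is inaccurate})\le2D^{-3}.$$

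Say that $U$ is *accepted* if, for some pair:
$$\hat b-\kappa>e^{(r-1-|B|)/K}(\hat a+\kappa).\tag{14}$$
An accurate accepted set has $b/a>e^{(r-1-|B|)/K}$, and so $|U|\ge r$. Therefore:
$$\nu(U_{s_0}\text{ is accepted})\le\nu(x_{k:n}>s_0)+2D^{-3}.\tag{15}$$

Conversely, suppose that $x_{k:n}(\xi)\ge2\theta$, that $U=U_{-2\theta}(\xi)$ is accurate, and that $|S(\xi)\triangle B|\le H\rho(\xi)$ for some $B\in\mathcal B$. Then $|U|\ge r-1+\rho$ and $|U\triangle B|\le(H+1)\rho$. Choose $K$ with $(H+1)\rho\le K\le4H\rho$. Then $a,b\ge1/e$, and:
$$\frac{\hat b-\kappa}{\hat a+\kappa}\ge\frac ba(1-4e\kappa)>\frac ba\,e^{-1/(4H)}\ge e^{(r-1-|B|)/K}.$$
So $U$ is accepted. By Proposition 5:
$$\gamma(U_{-2\theta}\text{ is accepted})\ge\gamma(x_{k:n}\ge2\theta)-4D^{-3}.\tag{16}$$

*Step 2: A formula for acceptance.* If all sets are accepted, or none is, then Eq. (13) with $\eta=2\theta-s_0$ follows from Eq. (15) or Eq. (16), respectively. So assume neither holds.

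Each test (14) is a monotone function of the $2T$ conditions "$U$ meets $A_i\setminus B$" and "$U$ contains $A_i\cap B$". Conditions involving an empty set are constant and can be eliminated. Hence acceptance is a disjunction of at most $e^{4H}4^T$ conjunctions, each of between $1$ and $2T$ conditions.

Replace the two kinds of conditions by $\max_{j\in A_i\setminus B}x_j$ and $\min_{j\in A_i\cap B}x_j$, which we call the leaves. Replace each conjunction by a minimum and the disjunction by a maximum. This defines a function $\Phi$ such that, for every $s$:
$$\Phi(\xi)>s\iff U_s(\xi)\text{ is accepted}.$$

*Step 3: Passing from $\gamma$ to $\nu$.* Let $\beta'=\beta_0/4$. Replace each leaf $f$ of $\Phi$ by the function $f^-$ of Proposition 4. Replace each minimum over leaves, and the outer maximum of $N$ terms, by:
$$-\frac1{\beta'}\log\sum_ie^{-\beta'f_i}\qquad\text{and}\qquad\frac1{\beta'}\log\left(\frac1N\sum_ie^{\beta'f_i}\right),$$
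respectively, where the $f_i$ are their arguments. The resulting function satisfies $\Phi^-\le\Phi$ everywhere, and $\beta'\Phi^-\in\mathcal C_{3L+7}$.

The two outer replacements lose at most $(\log(2T)+4H+2T)/\beta'\le CH^3/\beta_0$. There are at most $2Te^{4H}$ distinct leaves. Proposition 4(c) with $s=4\sqrt H$ and a union bound give:
$$\gamma(\Phi-\Phi^->\eta_1)\le12Te^{-4H}\le D^{-3}.$$
Proposition 2, applied to $-\beta'\Phi^-$, now yields:
$$\nu(\Phi>s_0)\ge\nu\big(\Phi^-\ge-2\theta-\eta_1-\Delta/\beta'\big)\ge\gamma(\Phi^-\ge-2\theta-\eta_1)-D^{-3}\ge\gamma(\Phi>-2\theta)-2D^{-3}.$$
Together with Eqs. (15) and (16), this proves Eq. (13) with $\eta=2\theta-s_0$.

It remains to estimate this number. The weighted arithmetic-geometric mean inequality gives:
$$\tau\sqrt H\le\tau^2\omega+(\tau/\omega)^{1/2}H^{3/4}.$$
Up to powers of $\log D$, the quantities $(\tau/\omega)^{1/2}H^{3/4}$, $H^3/\beta_0$ and $\Delta/\beta_0$ are $D^{-3/20}$, $D^{-1/10}$ and $D^{-1/2}$. Each is at most $CD^{-1/15}$. Hence $2\theta-s_0\le C(\tau^2\omega+D^{-1/15})$, and Eq. (1) completes the proof. ■

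The lower bound carries over to every rank.

**Theorem 4** *If $n$ is sufficiently large, $1\le k\le n$ and $\log n\le D\le(\log n)^3$, then:*
$$W_{k:n}(D)\ge\frac cD\left(\frac{\log n}{\log\log n}\right)^{3/2}.$$

**Proof.** Changing signs shows that $W_{k:n}=W_{n-k+1:n}$, so assume $k\ge n/2$. Take the vectors of Theorem 2 and repeat coordinates until there are $k$ of them. Call their maximum $f$. Append $n-k$ coordinates equal to a constant $K$. The $k$th order statistic then lies between $\min(f,K)$ and $f$. Let $K\to\infty$ and use dominated convergence under both distributions. ■

## 4 The Number Of Moments Needed

Let $D^*_{k:n}(\epsilon)$ be the smallest $D$ with $W_{k:n}(D)\le\epsilon$.

**Theorem 5** *There is an absolute constant $n_0$ such that for all $n\ge n_0$, $1\le k\le n$ and $(\log n)^{-1/10}\le\epsilon\le1$:*
$$\frac{c\,(\log n)^{3/2}}{\epsilon\,(\log\log n)^{3/2}}\ \le\ D^*_{k:n}(\epsilon)\ \le\ \frac{C\,(\log n)^{3/2}(\log\log n)^7}{\epsilon}.$$

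**Proof.** For large $n$, both endpoints, rounded to integers, lie in the ranges of Theorems 3 and 4 and are at most $(\log n)^2$. At the left endpoint, Theorem 4 gives $W_{k:n}>\epsilon$ if $c$ is small. At the right endpoint, $\log D\le2\log\log n$ and $D^{-1/15}=o((\log n)^{-1/10})$. So Theorem 3 gives $W_{k:n}\le2\eta\le\epsilon$ if $C$ is large. Finally, $W_{k:n}(D)$ is nonincreasing in $D$. ■

### Application in option pricing

The lookback call considered in [5] pays $\max(x_1,\dots,x_n,K)-K$, where $K$ is the strike. Suppose the reference model for the prices is Gaussian, with standard deviations at most $\sigma$. Constant coordinates are allowed in our results, so Theorem 5 applies with $n+1$ variables. In its range of $n$ and $\epsilon$, every model that shares the reference moments up to degree $C(\log n)^{3/2}(\log\log n)^7/\epsilon$ gives the same expected payoff to within $\epsilon\sigma$. For a lognormal reference model, Theorem 3 controls the distribution of each ranked price when the moments of the log-prices are matched.

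## 5 Summary

For Gaussian reference vectors with bounded variances, the worst-case gap between the tight moment bounds on an expected order statistic closes at degree $(\log n)^{3/2+o(1)}$. The exponent is the same for the maximum, the median and every other rank. The exact power of $\log\log n$ remains open, and the term $D^{-1/15}$ in Theorem 3 has not been optimized. It would also be of interest to know whether the same exponent holds for broader classes of reference distributions, such as strongly log-concave ones.
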